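# Width Balancing for Linear Model Selection in Self-Play: The Optimal Dimension Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret balancing selects among base learners by comparing their rewards. For linear bandits with large action sets and unknown dimension $d_\star$, it pays $d_\star^2\sqrt T$ where an oracle pays $d_\star\sqrt T$. When the goal is an equilibrium, rewards do not measure regret, and the approach fails altogether. We balance confidence widths instead.

Consider self-play in an episodic linear mixture Markov game, with candidate models of dimensions $d_1,\dots,d_M$. Choose any targets satisfying $P_i\ge d_i\sqrt T$ and $P_i\ge\sum_{j\ne i}d_j^{3/2}T/P_j$. Our algorithm has regret $P_i$ whenever model $i$ is correct, up to logarithms and polynomial factors in the episode length and number of players. These conditions are also necessary up to constants, already in zero-sum matrix games, in the range $1000\le d_j\le\sqrt T$ and $P_j\le T/d_j$.

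For nested models we obtain regret $\tilde O(d_\star^{3/2}\sqrt T)$, and the exponent $3/2$ cannot be lowered. The same upper and lower bounds hold for linear contextual bandits whose contexts may react to past actions but have no access to rewards. The upper bound extends to unknown approximation error.

## 1. Introduction

A learning algorithm for bandits or reinforcement learning needs a model, and the right model is rarely known. Cutkosky et al. (2021) address this with Dynamic Balancing. Their master runs one base learner per model, keeps the candidate regret bounds balanced, and suspends learners whose rewards fall behind.

With candidate bounds $d_j\sqrt n$, their Theorem 22 meets, up to logarithms, any targets $P_i\ge d_i\sqrt T$ such that

$$P_i\ge\sum_{j\ne i}\frac{d_j^2\,T}{P_j}\qquad\text{for all } i. \tag{1}$$

For nested linear bandits this gives $\tilde O(d_\star^2\sqrt T)$. Their Theorem 40 gives the same rate for adversarial contexts.

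Two questions remain. Is the square in (1) the true price of not knowing a linear model? And can a model be selected when performance cannot be read from rewards?

Self-play makes the second question concrete. Take the zero-sum game in which the maximizing row player has payoff matrix

$$\begin{pmatrix}0&\eta\\ \sigma&-1\end{pmatrix},\qquad \eta=d/\sqrt T\le 1,\quad \sigma\in\{-1,+1\}.$$

Learner 1 always plays entry $(1,1)$, which has duality gap $\max\{0,\sigma\}$. Learner 2 always plays $(1,2)$, which has gap $\eta$, so it obeys the bound $d\sqrt n$ for $n\le T$. Neither plays row 2, so a master that chooses between them learns nothing about $\sigma$. Either it pays $d\sqrt T/2$ when learner 1 has zero regret, or it pays $T/2$ in the other game.

**Contributions.** We answer both questions for self-play and for contexts that react to actions.

- We give an algorithm, Width Balancing, that combines $M$ linear models into a single confidence band. The models need not be nested. The process choosing the data points may see the bands but not the individual responses (Theorem 1).
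- Planning optimistically with this band attains (1) with $d_j^{3/2}$ in place of $d_j^2$. This holds in general-sum linear mixture Markov games, up to logarithms and polynomial factors in the episode length and number of players (Theorem 2). Linear contextual bandits and linear mixture MDPs are special cases.
- The weights $d_j^{3/2}$ are necessary when $1000\le d_j\le \sqrt T$ and $P_j\le T/d_j$ (Theorem 3). One hard family consists of fixed zero-sum matrix games with Gaussian noise, in which the algorithm controls both players.
- If every model has an unknown uniform approximation error $\epsilon_j$, a variant has regret $\tilde O(\min_j\{d_j^{3/2}\sqrt{MT}+\sqrt{d_j}\,\epsilon_jT\})$, with the same additional factors (Theorem 5).

The exponent has a simple source. Exploring a model of dimension $d$ costs $d$ times the squared radius of its confidence set. Estimating the parameter needs squared radius $d$, but checking a given predictor needs only $\sqrt d$. Each of our models checks a shared predictor, and enlarges its radius only on evidence that the predictor is wrong.

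**Related work.** Corralling (Agarwal et al., 2017; Pacchiano et al., 2020) and regret balancing (Abbasi-Yadkori et al., 2020; Cutkosky et al., 2021; Pacchiano et al., 2022) treat base learners as black boxes. At rate $\sqrt T$, their general worst-case guarantees square the unknown regret coefficient. Marinov and Zimmert (2021) show that this is unavoidable for general policy classes.

For linear bandits, Zhu and Nowak (2022) show that the regrets in a small dimension and in dimension $d$ have product $\Omega(dT)$. This does not exclude the rate $d_\star\sqrt T$. The form of (1) goes back to the multi-armed frontier of Lattimore (2015).

The closest earlier use of cheap testing is by Foster et al. (2019), building on Kong and Valiant (2018). Their results need i.i.d. contexts, few actions and eigenvalue conditions, and have worse dependence on $T$. The squared radius $\sqrt d$ is classical for adaptive confidence balls (Baraud, 2004; Robins and van der Vaart, 2006).

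We also borrow four other ideas:

- building confidence sets from online predictors (Abbasi-Yadkori et al., 2012);
- letting held-out data affect decisions only through rare alarms (Dwork et al., 2015);
- penalizing each model by a bias (Cutkosky et al., 2021);
- optimistic equilibrium value iteration (Xie et al., 2020; Liu et al., 2021) with value-targeted regression (Ayoub et al., 2020).

Chen et al. (2022) obtain regret of order $d\sqrt T$ in zero-sum linear mixture games with a known model class. We know of no earlier result on adapting to an unknown dimension in self-play.

## 2. Setup and Assumptions

**Games.** There are $N$ players, $H$ steps per episode, and finitely many states and actions. The action sets may depend on the state. At step $h$ in state $s$, a joint action $a$ produces rewards $r^1,\dots,r^N$ and a next state $s'$. Their joint law is fixed, unknown, and depends only on $(h,s,a)$. Each reward has mean in $[-1,1]$ and is 1-sub-Gaussian about its mean.

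In round $t\le T$, the algorithm sees an initial state $s_{t,1}$ and announces a joint Markov policy $\pi_t$. It then observes one episode, with actions drawn afresh from $\pi_t$. The number of rounds $T$ is known.

Let $V_p^{\pi}$ be the value of player $p$ under $\pi$. Let $V_p^{\dagger,\pi}$ be the best value that $p$ can obtain when the others follow their marginal of $\pi$. Define

$$\mathrm{Reg}(T)=\sum_{t=1}^T\sum_{p=1}^N\big(V_p^{\dagger,\pi_t}(s_{t,1})-V_p^{\pi_t}(s_{t,1})\big)_+ .$$

This is the cumulative coarse correlated equilibrium (CCE) gap. It is the Nash gap for product policies, and the usual regret for $N=1$. In a two-player zero-sum game, dropping the positive parts gives the cumulative duality gap, which is no larger.

**Assumption 1 (Reactive initial states).** The state $s_{t,1}$ may be any randomized function of the game, the earlier initial states, the earlier policies, and the first joint action of each earlier round. It has no other access to realized rewards or transitions.

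This includes i.i.d. sequences and arbitrary sequences fixed in advance. In a contextual bandit ($N=H=1$), the adversary sees everything except the rewards.

**Models.** A *query* is a tuple $z=(h,p,s,a,V)$, where $V$ maps states to $[-(H-h),H-h]$. Put

$$f(z)=\tfrac1H\,\mathbb E\big[r^p+V(s')\mid h,s,a\big]\in[-1,1].$$

Model $j\in[M]$ is a known map $\phi_j$ from queries to $\mathbb R^{d_j}$ with $\|\phi_j\|\le L$, where $L\ge1$. Its approximation error is

$$\epsilon_j=\min_{\|\theta\|\le L}\ \sup_z\,|f(z)-\langle\theta,\phi_j(z)\rangle|\le1 .$$

The model is *well-specified* if $\epsilon_j=0$. For $H=1$ this says that mean rewards are linear in known features. For general $H$ it covers linear mixture games, where mean rewards and transition probabilities are linear in $\theta$.

Throughout, $\delta\in(0,1)$, $C\ge 1$ denotes an absolute constant, and $\tilde O$ hides polylogarithmic factors.

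## 3. Width Balancing

We first solve a forecasting problem. In each round the forecaster publishes a prediction $\hat f_t$ and a width $w_t$, both functions of the query. A *source* then supplies a query $z_t$ and a response $y_t=f(z_t)+\xi_t$. We call the source *blind* if both conditions below hold.

1. Given the past, the law of $z_t$ depends only on earlier queries and the functions published so far.
2. Given the past and $z_t$, the response has a fixed law depending only on $z_t$, and $\xi_t$ is centered and 1-sub-Gaussian.

The user chooses a bias $b_j>0$ for each model. Set

$$\ell=\ln\frac{16ML^4T^2}{\delta},\qquad \lambda=\frac1{2L^2},\qquad Y=1+\sqrt{2\ell},\qquad \beta=\max_j\frac{d_j}{b_j}.$$

**The shared predictor** is trained on weighted examples $(z,y,\omega)$ with $\omega\in[0,1]$ and loss $\omega(y-\hat y)^2$. For each model it runs online ridge regression with penalty $\|\theta\|^2/L^2$, and clips the predictions to $[-Y,Y]$. Let $\tilde f_t$ be the exponentially weighted average of these $M$ clipped predictors, with learning rate $1/(8Y^2)$. Let $\hat f_t$ be $\tilde f_t$ clipped to $[-1,1]$.

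**Algorithm 1: Width Balancing**

Each learner $j\in[M]$ starts with an empty list $\mathcal D_j$, matrices $\Sigma_j=\Lambda_j=\lambda I$, and a candidate error bound $\rho_j=28\ell\sqrt{d_j}$. In round $t$:

1. Let $\psi_j(z)=(\hat f_t(z),\phi_j(z))$ and $u_j(z)=\min\{2,\ 4\sqrt{\rho_j}\,\|\psi_j(z)\|_{\Lambda_j^{-1}}\}$.
2. Publish $\hat f_t$ and $w_t(z)=\max_j\,(u_j(z)-b_j)_+$.
3. Receive $(z_t,y_t)$. Let $j$ be the smallest index maximizing $u_j(z_t)-b_j$. Set $\omega_t=\mathbf 1\{w_t(z_t)>0\}\,d_j/(b_j\beta)$.
4. Flip a fair coin. On heads (a *training round*), give $(z_t,y_t,\omega_t)$ to the predictor.
5. On tails (a *held-out round*), if $w_t(z_t)>0$, update learner $j$ alone:
   - Put $x_t=\psi_j(z_t)$ and $e_t=y_t-\hat f_t(z_t)$.
   - If $\|x_t\|_{\Sigma_j^{-1}}\le1$, call round $t$ *confirmed* and add $x_tx_t^\top$ to $\Lambda_j$.
   - Add $x_tx_t^\top$ to $\Sigma_j$ and append $t$ to $\mathcal D_j$.
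   - Compute $Z_j=\sum_{s,s'\in\mathcal D_j,\ s\ne s'}e_se_{s'}\,x_s^\top\Sigma_j^{-1}x_{s'}$.
   - If $Z_j>\rho_j$, raise an *alarm*: double $\rho_j$, empty $\mathcal D_j$, and reset $\Sigma_j=\Lambda_j=\lambda I$.

If model $j$ is well-specified, then $f-\hat f_t=\langle(-1,\theta),\psi_j\rangle$. The error is thus linear with one fixed parameter, although the predictor keeps changing. The statistic $Z_j$ controls the squared error on confirmed rounds up to $\tilde O(\sqrt{d_j})$. Omitting its diagonal terms removes the unknown noise variances.

If model $j$ is wrong, an alarm still proves that the predictor erred on that learner's data. The lists are disjoint, so the predictor's total error pays for all alarms together.

**Theorem 1.** *Run Algorithm 1 for at most $T$ rounds against a blind source, and fix $\star\in[M]$. With probability at least $1-\delta$, both statements hold.*

*(a) If $b_\star\ge500\sqrt{d_\star\ell}\,\epsilon_\star$, then $|f(z)-\hat f_t(z)|\le w_t(z)+2b_\star$ for all $t$ and $z$.*

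*(b) If $b_j\ge500\sqrt{d_j\ell}\,\epsilon_\star$ for every $j$, then*

$$\sum_t w_t(z_t)\le C\ell^3\Big(\sum_j\frac{d_j^{3/2}}{b_j}+d_\star\beta+1\Big).$$

Both hypotheses hold automatically when model $\star$ is well-specified. The proof is in Appendices A and B.

## 4. Regret Guarantees

**Algorithm 2: Self-Play with Balanced Widths**

In round $t$:

1. Obtain $(\hat f_t,w_t)$ from Algorithm 1 and set $\bar V^p_{H+1}=0$ for every player.
2. For $h=H,\dots,1$ and every state $s$:
   - Let $\bar Q_h^p(s,a)$ be $H\cdot(\hat f_t+w_t)(h,p,s,a,\bar V^p_{h+1})$, clipped to $[-(H-h+1),H-h+1]$.
   - Let $\pi_{t,h}(\cdot\mid s)$ be a CCE of the game $(\bar Q_h^p(s,\cdot))_p$, chosen by a fixed rule.
   - Let $\bar V_h^p(s)=\mathbb E_{a\sim\pi_{t,h}(\cdot\mid s)}\bar Q_h^p(s,a)$.
3. Play $\pi_t$ and draw $(h,p)$ uniformly from $[H]\times[N]$.
4. Return $z_t=(h,p,s_{t,h},a_{t,h},\bar V^p_{h+1})$ and $y_t=(r^p_{t,h}+\bar V^p_{h+1}(s_{t,h+1}))/H$. Discard the rest of the episode.

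Choosing Nash equilibria in step 2 gives product policies with the same guarantee.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold, and suppose that for every $i$,*

$$P_i\ge d_i\sqrt T\qquad\text{and}\qquad P_i\ge\sum_{j\ne i}\frac{d_j^{3/2}\,T}{P_j}. \tag{2}$$

*Run Algorithm 2 with $b_j=P_j/T$. If model $\star$ is well-specified, then with probability at least $1-2\delta$,*

$$\mathrm{Reg}(T)\le C\,NH^2\ell^3P_\star .$$

With $M=1$ this gives the oracle rate $d\sqrt T$.

For the converse, take standard Gaussian noise, $L=2$, and either of two classes of problems:

- **(G)** two-player zero-sum matrix games, with regret measured by the duality gap;
- **(C)** contextual bandits under Assumption 1.

Call $(P_1,\dots,P_M)$ *attainable* in a class if the following holds. For all action sets and feature maps of the given dimensions, some algorithm has, for each $j$, expected regret at most $P_j$ on every instance where model $j$ is well-specified.

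**Theorem 3 (Lower bound).** *Let $d_j\le\sqrt T$ for all $j$, and let $(P_j)$ be attainable in (G) or in (C). Put $J=\{j: d_j\ge1000,\ P_j\le T/d_j\}$. Then for every $i$,*

$$P_i\ge\frac{d_i\sqrt T}{60}\qquad\text{and}\qquad P_i\ge10^{-5}\sum_{j\in J}\frac{d_j^{3/2}\,T}{P_j}.$$

Taking $\delta=1/(2T)$ turns Theorem 2 into a bound on expected regret. So when $J=[M]$, condition (2) describes the Pareto frontier of both classes up to logarithmic factors. The proofs are in Appendices C and D.

## 5. Applications

### 5.1. Nested Model Classes

Suppose $f=\langle\theta,\phi\rangle$ in $\mathbb R^D$, with $\|\theta\|,\|\phi\|\le L$, and $\theta$ vanishes after its first $d_\star$ coordinates.

**Corollary 4.** *Under Assumption 1, for every $B>0$ there is an algorithm that does not know $d_\star$ and satisfies, with probability at least $1-2\delta$,*

$$\mathrm{Reg}(T)=\tilde O\Big(NH^2\big(B+d_\star\sqrt T+d_\star^{3/2}T/B\big)\Big).$$

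*Conversely, in (G) or (C), suppose an algorithm has expected regret at most $B$ whenever $d_\star=1$. Then for $1000\le d\le\min\{D,\sqrt T\}$, its worst-case expected regret over instances with $d_\star\le d$ is at least $\min\{T/d,\ 10^{-5}d^{3/2}T/B\}$.*

*Proof.* Use the first $d_j=\min\{2^{j-1},D\}$ coordinates, for $j\le M=\lceil\log_2D\rceil+1$. The targets $P_j=B+d_j\sqrt T+Md_j^{3/2}T/B$ satisfy (2), and some model with $d_j\le2d_\star$ is well-specified.

For the converse, apply the proof of Theorem 3 with $(d_1,d_2)=(1,d)$. Its hard feature maps are then nested, and can be padded with zeros to dimension $D$. ∎

The choice $B=\sqrt T$ gives $\tilde O(NH^2d_\star^{3/2}\sqrt T)$. For linear bandits under Assumption 1, this improves the worst-case bound of Cutkosky et al. (2021) by a factor $\sqrt{d_\star}$. Taking $D=d$ and $T=d^5$ in the converse rules out $\tilde O(d_\star^\alpha\sqrt T)$ in (G) and (C) for every $\alpha<3/2$.

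The choice $B=\sqrt{DT}$ instead gives the oracle rate plus an additive $\tilde O(NH^2\sqrt{DT})$.

### 5.2. Unknown Approximation Error

**Theorem 5.** *Under Assumption 1, there is an algorithm that knows none of the errors $\epsilon_j$ and satisfies, with probability at least $1-2\delta$,*

$$\mathrm{Reg}(T)=\tilde O\Big(NH^2\min_j\big\{d_j^{3/2}\sqrt{MT}+\sqrt{d_j}\,\epsilon_jT\big\}\Big).$$

The factor $\sqrt{d_j}$ in the second term is needed, up to logarithms, even for one known linear bandit model (Lattimore et al., 2020). The algorithm and proof are in Appendix C.3.

## 6. Conclusions

Balancing widths makes model selection possible in self-play, where comparing rewards cannot work. For nested linear models, the price relative to the oracle is $\sqrt{d_\star}$ up to logarithms.

The results have limits. We make no optimality claim for a single agent whose contexts are i.i.d. or fixed in advance. Our upper bounds do not cover contexts chosen with access to past rewards, or the linear MDPs of Jin et al. (2020). We have not optimized the dependence on $N$ and $H$, and the planner enumerates states and joint actions.

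## A. Technical Lemmas

### A.1. Concentration Inequalities

Both lemmas are standard. We include proofs to fix the constants.

**Lemma 6.** *Let $X_t\in[0,R]$ be adapted, with conditional means $m_t$. With probability at least $1-e^{-\ell}$, $\sum_{t\le T}m_t\le2\sum_{t\le T}X_t+2R\ell$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp\big(\sum_t(m_t/2-X_t)/R\big)$ has mean at most 1. Apply Markov's inequality. ∎

**Lemma 7.** *Let $\xi$ have independent, centered, 1-sub-Gaussian entries. Let $A$ be symmetric with zero diagonal and $\|A\|_F\le F$. Then $\mathbb P(|\xi^\top A\xi|>8F\ell)\le3e^{-\ell}$.*

*Proof.* For convex $\Phi$ and an independent copy $\xi'$, decoupling gives $\mathbb E\Phi(\xi^\top A\xi)\le\mathbb E\Phi(4\xi^\top A\xi')$ (Vershynin, 2018, Theorem 6.1.1). Let $\gamma$ be an independent standard Gaussian vector and $\eta=\pm1/(8F)$. Then

$$\mathbb Ee^{\eta\xi^\top A\xi}\le\mathbb Ee^{8\eta^2\|A\xi\|^2}=\mathbb Ee^{4\eta\gamma^\top A\xi}\le\mathbb Ee^{8\eta^2\|A\gamma\|^2}=\det(I-16\eta^2A^2)^{-1/2}\le(3/4)^{-1/2}.$$

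Apply Markov's inequality for each sign. ∎

### A.2. The Good Event

Let $\theta$ attain $\epsilon_\star$. Write

$$f_\star=\langle\theta,\phi_\star\rangle,\qquad g_t=f(z_t)-\hat f_t(z_t),\qquad D_t=\tilde f_t(z_t)-f_\star(z_t).$$

Let $\mathcal T$ and $\mathcal H$ be the sets of training and held-out rounds.

Whenever learner $j$ computes its statistic, let $X$ have rows $(x_s)_{s\in\mathcal D_j}$. Let $g$ and $\xi$ be the corresponding vectors of errors and noises. Put $\Gamma=X\Sigma_j^{-1}X^\top$ and $A=\Gamma-\operatorname{diag}\Gamma$. Since $0\preceq\Gamma\preceq I$ and $\operatorname{rank}\Gamma\le2d_j$,

$$Z_j=(g+\xi)^\top A(g+\xi),\qquad\|A\|\le1,\qquad\|A\|_F\le\sqrt{2d_j}.$$

Let $\mathcal E$ be the event on which all of the following hold.

**(E1)** At every such computation, $|\xi^\top A\xi|\le12\ell\sqrt{d_j}$ and $|\xi^\top Ag|\le\sqrt{2\ell}\,\|Ag\|$.

**(E2)** $|y_t|\le Y$ for all $t$, and $\sum_{\mathcal T}\omega_tD_t\xi_t\le\frac18\sum_{\mathcal T}\omega_t^2D_t^2+4\ell$.

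**(E3)** The following three inequalities hold:

$$\sum_tw_t(z_t)\le4\sum_{\mathcal H}w_t(z_t)+8\ell,\qquad\sum_t\omega_t\le4\sum_{\mathcal H}\omega_t+4\ell,\qquad\sum_t\omega_tg_t^2\le4\sum_{\mathcal T}\omega_tg_t^2+16\ell.$$

**Lemma 8.** *For a blind source, $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* The alarms of learner $j$ divide time into *phases*. Fix $j$ and $t_0\le t$. Condition on a history after which a phase of $j$ begins in round $t_0$. Consider the *muted run*, in which $j$ raises no alarm from $t_0$ onward. It agrees with the real run up to and including the computation that ends this phase.

In the muted run, the responses stored by $j$ from round $t_0$ onward affect only $Z_j$, which is never used. They do not affect the predictor, any matrix, any other learner, or any published function. By blindness they do not affect any query either.

We may therefore generate the whole muted run without these responses, and draw them at the end. Conditionally on everything else, their noises are independent, centered and 1-sub-Gaussian, while $A$ and $g$ are fixed. By Lemma 7 and the sub-Gaussian tail bound, (E1) fails at round $t$ with probability at most $5e^{-\ell}$. There are at most $MT^2$ triples $(j,t_0,t)$.

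The first part of (E2) fails with probability at most $2Te^{-\ell}$. The second fails with probability at most $e^{-\ell}$, because $\exp\big(\sum_{\mathcal T}(\omega_tD_t\xi_t/4-\omega_t^2D_t^2/32)\big)$ has mean at most 1.

Each summand in (E3) is determined before the coin of its round. So Lemma 6 gives each of the three inequalities with failure probability at most $e^{-\ell}$.

The total is at most $11MT^2e^{-\ell}\le\delta$. ∎

## B. Analysis of Width Balancing

### B.1. Contribution of a Single Phase

**Lemma 9.** *In a phase with candidate bound $\rho$, learner $j$ stores at most $112d_j\ell\rho/b_j^2$ rounds. Their widths $w_s(z_s)$ sum to at most $28d_j\ell\rho/b_j$.*

*Proof.* Since $\|x_s\|^2/\lambda\le4L^4$, both $\ln\det(\Sigma_j/\lambda)$ and $\ln\det(\Lambda_j/\lambda)$ are at most $2d_j\ell$. Each unconfirmed round at least doubles $\det\Sigma_j$, so there are at most $3d_j\ell$ of them.

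Let $\sigma_s=\|x_s\|_{\Lambda_j^{-1}}$, evaluated before the update. A confirmed round multiplies $\det\Lambda_j$ by $1+\sigma_s^2$, and $\min\{1,\sigma_s^2\}\le2\ln(1+\sigma_s^2)$. Summing over all stored rounds gives $\sum_s\min\{1,\sigma_s^2\}\le7d_j\ell$.

Because $4\sqrt\rho\ge2$, we have $u_j(z_s)\le4\sqrt\rho\min\{1,\sigma_s\}$. Hence $\sum_su_j(z_s)^2\le112d_j\ell\rho$. Every stored round has $u_j(z_s)>b_j$ and

$$w_s(z_s)=u_j(z_s)-b_j\le u_j(z_s)^2/(4b_j).$$

Both claims follow. ∎

### B.2. An Accurate Model Gives a Valid Band

*Proof of Theorem 1(a).* Work on $\mathcal E$ and drop the index $\star$. Let $v=(-1,\theta)$. Then $\lambda\|v\|^2\le1$, and in every round $f-\hat f_t$ differs from $\langle v,\psi\rangle$ by at most $\epsilon$.

We claim that $\|v\|_\Lambda^2\le16\rho$ at the start of every round. This is clear if the list is empty. Otherwise the latest statistic was computed from the current list, and $Z\le\rho$.

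Put $E=1+\epsilon^2|\mathcal D|$. Lemma 9 and the hypothesis on $b$ give

$$E\le\rho/28+112\rho/500^2\le\rho/25.$$

Let $S=I-\operatorname{diag}\Gamma$ and $Q=g^\top Sg$. The formula for the value of ridge regression gives

$$g^\top(I-\Gamma)g=\min_{v'}\big\{\|g-Xv'\|^2+\lambda\|v'\|^2\big\}\le E.$$

Now $A=S-(I-\Gamma)$, and both $S$ and $I-\Gamma$ lie between $0$ and $I$. Thus $g^\top Ag\ge Q-E$ and $\|Ag\|\le\sqrt Q+\sqrt E$. By (E1) and the AM–GM inequality,

$$\rho\ge Z\ge Q-E-2\sqrt{2\ell}\,(\sqrt Q+\sqrt E)-12\ell\sqrt d\ \ge\ Q/2-2E-18\ell\sqrt d.$$

A confirmed round has $\Gamma_{ss}\le1/2$ immediately after insertion, by the Sherman–Morrison formula. Later insertions only decrease $\Gamma_{ss}$. So the sum of $g_s^2$ over confirmed rounds is at most $2Q$, and

$$\|v\|_\Lambda^2\le1+4Q+2\epsilon^2|\mathcal D|\le8\rho+18E+144\ell\sqrt d\le16\rho .$$

This proves the claim. By Cauchy–Schwarz and $|f-\hat f_t|\le2$,

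$$|f(z)-\hat f_t(z)|\le u_\star(z)+\epsilon_\star\le w_t(z)+2b_\star.\qquad∎$$

### B.3. Alarms Are Paid for by Prediction Error

Let $\mathcal H_j$ be the set of all rounds ever stored by learner $j$. Let $\bar\rho_j$ be its final candidate bound.

**Lemma 10.** *On $\mathcal E$, every learner satisfies $\bar\rho_j\le28\ell\sqrt{d_j}+8\sum_{t\in\mathcal H_j}g_t^2$, whether or not its model is accurate.*

*Proof.* This is immediate if there is no alarm. By (E1) and $\|A\|\le1$,

$$Z_j\le\|g\|^2+2\sqrt{2\ell}\,\|g\|+12\ell\sqrt{d_j}\le2\|g\|^2+14\ell\sqrt{d_j}\le2\|g\|^2+\rho_j/2.$$

An alarm therefore implies $\rho_j<4\|g\|^2$. Apply this to the last alarm, after which $\rho_j$ doubles. ∎

**Lemma 11.** *On $\mathcal E$, $\ \sum_t\omega_tg_t^2\le12\epsilon_\star^2\sum_t\omega_t+664\,d_\star\ell^2$.*

*Proof.* We follow the analysis of clipped ridge regression (Vovk, 2001), applied to model $\star$ on the training rounds. Let $l_t$ be its unclipped weighted loss. Let $\alpha_t$ be the squared norm of $\sqrt{\omega_t}\,\phi_\star(z_t)$ in the inverse regularized Gram matrix before the update.

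The recursive least squares identity states that $\sum_{\mathcal T}l_t/(1+\alpha_t)$ equals the minimum of the final ridge objective. This minimum is at most $1+\sum_{\mathcal T}\omega_t(y_t-f_\star(z_t))^2$. Also $\sum_{\mathcal T}\ln(1+\alpha_t)\le d_\star\ell$. By (E2), the clipped loss is at most

$$\min\{l_t,4Y^2\}\le\frac{l_t}{1+\alpha_t}+4Y^2\ln(1+\alpha_t).$$

The weighted square loss is $1/(8Y^2)$-exp-concave on $[-Y,Y]$. So exponential weighting adds at most $8Y^2\ln M$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Using $Y^2\le6\ell$, we obtain

$$\sum_{\mathcal T}\omega_t(y_t-\tilde f_t(z_t))^2\le\sum_{\mathcal T}\omega_t(y_t-f_\star(z_t))^2+73\,d_\star\ell^2.$$

Write $\tilde g_t=\tilde f_t(z_t)-f(z_t)$ and expand the squares:

$$\sum_{\mathcal T}\omega_t\tilde g_t^2\le\epsilon_\star^2\sum_{\mathcal T}\omega_t+2\sum_{\mathcal T}\omega_tD_t\xi_t+73\,d_\star\ell^2.$$

Apply (E2), together with $\omega_t\le1$ and $D_t^2\le2\tilde g_t^2+2\epsilon_\star^2$. Rearranging gives

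$$\sum_{\mathcal T}\omega_t\tilde g_t^2\le3\epsilon_\star^2\sum_t\omega_t+162\,d_\star\ell^2.$$

Finally, $|g_t|\le|\tilde g_t|$, and (E3) extends the bound to all rounds. ∎

### B.4. Total Width

*Proof of Theorem 1(b).* Let $R=\sum_j\bar\rho_jd_j/b_j$. The sets $\mathcal H_j$ are disjoint, and $d_j/b_j=\beta\omega_t$ for $t\in\mathcal H_j$. Lemmas 10 and 11, (E3) and $\epsilon_\star\le1$ give

$$R\le28\ell\sum_j\frac{d_j^{3/2}}{b_j}+8\beta\sum_t\omega_tg_t^2\le28\ell\sum_j\frac{d_j^{3/2}}{b_j}+5696\,\beta d_\star\ell^2+384\,\epsilon_\star^2\beta\sum_{\mathcal H}\omega_t .$$

The candidate bounds of learner $j$ sum over its phases to at most $2\bar\rho_j$. By Lemma 9 and the hypothesis, $\epsilon_\star^2|\mathcal H_j|\le224\bar\rho_j/500^2$. Held-out rounds that are not stored have $\omega_t=w_t(z_t)=0$. Therefore the last term satisfies

$$384\,\epsilon_\star^2\sum_j|\mathcal H_j|\frac{d_j}{b_j}\le\frac{384\cdot224}{500^2}\,R\le\frac R2 .$$

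It follows that $R\le56\ell\sum_jd_j^{3/2}/b_j+11392\,\beta d_\star\ell^2$. Lemma 9 also gives $\sum_{\mathcal H}w_t(z_t)\le56\ell R$. Now apply (E3). ∎

## C. Regret Analysis for Self-Play

### C.1. From Widths to Equilibrium Gaps

Write $\mathbb E_t$ for expectation given the earlier rounds and $s_{t,1}$.

**Lemma 12.** *Under Assumption 1, Algorithm 2 is a blind source. If $|f-\hat f_t|\le w_t+b$ everywhere for some $b\ge0$, the regret in round $t$ is at most $2NH^2(\mathbb E_tw_t(z_t)+b)$.*

*Proof.* Condition on the adversary's private randomness. Append $(s_{t,1},a_{t,1})$ to each query as information that the features ignore. Policies are functions of the published bands, so the first blindness condition holds.

By the Markov property, the law of $y_t$ depends only on $z_t$. The reward is 1-sub-Gaussian and $\bar V^p_{h+1}(s')$ is $(H-1)$-sub-Gaussian. Their sum is $H$-sub-Gaussian by Hölder's inequality, which proves the second condition.

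For $z=(h,p,s,a,\bar V^p_{h+1})$, the number $Hf(z)$ lies in the clipping interval. Hence

$$Hf(z)-Hb\le\bar Q_h^p(s,a)\le Hf(z)+H(2w_t(z)+b).$$

By the CCE property, no fixed deviation of $p$ has expected $\bar Q_h^p(s,\cdot)$ above $\bar V_h^p(s)$. The left inequality and backward induction then bound the best-response value from step $h$ by $\bar V_h^p+(H-h+1)Hb$.

Let $z_{h,p}$ be the query for step $h$ and player $p$ along the episode. Telescoping and the right inequality give

$$(\bar V_1^p-V_p^{\pi_t})(s_{t,1})=\mathbb E_t\sum_h\big(\bar Q_h^p(s_{t,h},a_{t,h})-Hf(z_{h,p})\big)\le H\sum_h\mathbb E_t[2w_t(z_{h,p})+b].$$

So the gap of player $p$ is at most the nonnegative number $2H\sum_h\mathbb E_t[w_t(z_{h,p})+b]$. Sum over $p$, and recall that $z_t$ is uniform among these $NH$ queries. ∎

By Lemma 6, with probability at least $1-\delta$,

$$\sum_t\mathbb E_tw_t(z_t)\le2\sum_tw_t(z_t)+4\ell. \tag{3}$$

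### C.2. Well-Specified Models (Proof of Theorem 2)

Since $\epsilon_\star=0$, both parts of Theorem 1 apply. Condition (2) gives $\beta\le\sqrt T$, so $d_\star\beta\le P_\star$. It also gives

$$\sum_j\frac{d_j^{3/2}}{b_j}\le P_\star+\sqrt{d_\star T}\le2P_\star.$$

Thus $\sum_tw_t(z_t)\le4C\ell^3P_\star$. Combine (3) with Lemma 12 for $b=2P_\star/T$. ∎

### C.3. Approximate Models (Proof of Theorem 5)

Let $K=\lceil\log_2T\rceil+1$, and make $K$ copies $(j,k)$, $0\le k<K$, of each model. Proceed in epochs with budgets $\Psi=\sqrt{MT},\,2\sqrt{MT},\,4\sqrt{MT},\dots$. Each epoch restarts Algorithm 2 with these $MK$ learners, confidence $\delta/K$, the corresponding $\ell$, and biases

$$b_{j,k}=d_j^{3/2}\sqrt{M/T}+500\sqrt{d_j\ell}\;2^k\Psi/T.$$

End the epoch once its widths $w_t(z_t)$ sum to more than $3CK\ell^3\Psi$, with $C$ as in Theorem 1.

An epoch with $\Psi\ge T$ cannot end, so there are at most $K$ epochs. Conditionally on its past, apply Theorem 1 to each epoch continued until round $T$ without stopping. These conclusions and (3) hold together with probability at least $1-2\delta$.

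Let $\star$ attain the minimum in Theorem 5. If $\Psi\ge\max\{\epsilon_\star T,d_\star\sqrt T\}$, then Theorem 1(b) applies. Here $\sum_{j,k}d_j^{3/2}/b_{j,k}\le K\Psi$ and $d_\star\beta\le\Psi$, so such an epoch never ends. All budgets used are therefore at most

$$\bar\Psi=2\big(\sqrt{MT}+d_\star\sqrt T+\epsilon_\star T\big).$$

The total width over all epochs is at most $6CK\ell^3\bar\Psi+2K$.

In each epoch, take the least $k$ with $2^k\Psi\ge\epsilon_\star T$. It satisfies $k<K$ and $2^k\Psi\le\bar\Psi$. Theorem 1(a) applies to learner $(\star,k)$, and

$$Tb_{\star,k}\le d_\star^{3/2}\sqrt{MT}+500\sqrt{d_\star\ell}\,\bar\Psi.$$

Lemma 12 and (3) finish the proof. ∎

## D. Lower Bounds (Proof of Theorem 3)

The first inequality is known. With actions $[-1,1]^d$, parameters $\{\pm T^{-1/2}\}^d$ and standard Gaussian noise, every algorithm has regret at least $e^{-2}d\sqrt T/8$ for some parameter (Lattimore and Szepesvári, 2020, Theorem 24.1). Restricting to the vertices preserves this bound. For $d\le\sqrt T$, rescaling features and parameters meets our norm bounds. This problem belongs to (C), and to (G) with a one-action opponent. So $P_i\ge d_i\sqrt T/60$.

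The rest of this appendix proves the second inequality.

### D.1. Adaptive Testing Under a Spectral Cap

Consider a randomized procedure that adaptively chooses $x_t\in\mathbb R^k$ and observes $\langle\vartheta,x_t\rangle$ plus standard Gaussian noise. Put $G_t=\sum_{s\le t}x_sx_s^\top$. Under $\mathbb P_0$, let $\vartheta=0$. Under $\mathbb P_1$, let $\vartheta\sim\mathcal N(0,\tau^2I/k)$.

**Lemma 13.** *Let $n=\sqrt k/(2\tau^2)$.*

*(a) If $F\subseteq\{G_T\preceq nI\}$ is determined by the transcript, then $\mathbb P_1(F)\ge\mathbb P_0(F)-1/4$.*

*(b) Let $\Pi$ be an orthogonal projection determined by the transcript before the $t$-th observation. If $G_{t-1}\preceq nI$ and $\operatorname{rank}\Pi\ge k/2$, then the conditional mean of $\|\Pi\vartheta\|$ under $\mathbb P_1$ is at least $0.4\tau$.*

*Proof.* Let $u=n\tau^2/k=1/(2\sqrt k)$.

(a) Stop just before any observation that would violate $G_t\preceq nI$, and let $G$ be the Gram matrix accumulated. Append $k$ observations along the eigenvectors of $nI-G$, scaled so that the final Gram matrix is exactly $nI$. This extended transcript determines $F$.

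Let $U$ be the sum of the design vectors weighted by their observations. For fixed $\vartheta$, the likelihood ratio against $\mathbb P_0$ is $\exp(\langle\vartheta,U\rangle-n\|\vartheta\|^2/2)$. Averaging over the prior gives

$$(1+u)^{-k/2}\exp\Big(\frac{\tau^2\|U\|^2}{2k(1+u)}\Big).$$

Under $\mathbb P_0$, $U$ is a sum of martingale differences, so $\mathbb E_0\|U\|^2=kn$. The two laws of the extended transcript therefore satisfy

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac k2\Big(\ln(1+u)-\frac u{1+u}\Big)\le\frac{ku^2}4=\frac1{16}.$$

Pinsker's inequality proves (a).

(b) The posterior is Gaussian, with covariance $(kI/\tau^2+G_{t-1})^{-1}\succeq\frac{2\tau^2}{3k}I$. By convexity and symmetry, the conditional mean is at least $\tau\sqrt{2/(3k)}\;\mathbb E\|\gamma\|$. Here $\gamma$ is standard Gaussian in dimension $r=\operatorname{rank}\Pi$. Finally, $\mathbb E\|\gamma\|\ge\mathbb E\|\gamma\|_1/\sqrt r\ge\sqrt{k/\pi}$, and $\sqrt{2/(3\pi)}>0.4$. ∎

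### D.2. Structure Shared by Both Constructions

For $j\in J$, set

$$k_j=d_j-1,\qquad\tau_j=10P_j/T\le0.01,\qquad n_j=\sqrt{k_j}/(2\tau_j^2).$$

An action $a=(a_j)_{j\in J}$ has blocks $a_j\in\mathbb R^{k_j}$. Either $a=0$, or one block is a unit vector and the others vanish.

Each construction specifies a known cost $q\in[0,0.1]$. The features are $\phi_j=(q,a_j)$ for $j\in J$, and $\phi_j=(q,0,\dots,0)$ otherwise. In (G), the opponent's reward and features are the negatives of the first player's.

The *null instance* has mean reward $-q$. Every model is well-specified on it, so its regret is at most $\min_iP_i$. The *alternative* $(j,\vartheta)$ has mean reward $-q+\langle\vartheta,a_j\rangle$. When $\|\vartheta\|\le1/2$, it is a valid instance with model $j$ well-specified.

Fix an algorithm attaining $(P_j)$ and an index $j\in J$. Drop the subscript from $k,\tau,n$, and use Lemma 13 with $x_t=a_{t,j}$.

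Suppose random variables $X_t\le\|\vartheta\|$ bound the regret in round $t$ from below on the alternatives. Since $\mathbb E_1[\|\vartheta\|\mathbf 1\{\|\vartheta\|>1/2\}]\le2\tau^2$, we have

$$\sum_t\mathbb E_1X_t\le P_j+2\tau^2T\le0.12\,\tau T. \tag{4}$$

We show that (4) fails unless block $j$ causes large regret on the null.

### D.3. Zero-Sum Matrix Games

Let $\mathcal U_j$ be a finite $(1/k_j)$-net of the unit sphere in $\mathbb R^{k_j}$. The row player chooses $a=0$, or a single nonzero block $a_j\in\mathcal U_j$. The column player chooses $a'\in\prod_{j\in J}\mathcal U_j$. Set

$$q(a,a')=\sum_{j\in J}\kappa_j\langle a_j,a'_j\rangle^2,\qquad\kappa_j=k_j\tau_j/100\le0.1 .$$

Let $A_{t,j}$ and $A'_{t,j}$ be the second-moment matrices of $a_j$ and $a'_j$ under $\pi_t$.

**The null.** The row player's best-response value is zero. The column player can optimize each block separately. So the duality gap equals

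$$\sum_{j\in J}\kappa_j\max_{v\in\mathcal U_j}v^\top A_{t,j}v\ \ge\ 0.9\sum_{j\in J}\kappa_j\|A_{t,j}\|. \tag{5}$$

Thus concentrating exploration in one direction is expensive.

**The alternatives.** Write $\kappa=\kappa_j$. Let $\Pi_t$ project onto the eigenvectors of $A'_{t,j}$ with eigenvalue at most $2/k$. That matrix has trace 1, so $\operatorname{rank}\Pi_t\ge k/2$.

The row player can deviate to a net point within $1/k$ of $\Pi_t\vartheta/\|\Pi_t\vartheta\|$, or to $0$ if $\Pi_t\vartheta=0$. Since $(\sqrt{2/k}+1/k)^2\le3/k$, this earns at least

$$\|\Pi_t\vartheta\|-\|\vartheta\|/k-3\kappa/k.$$

The column player can choose $a'_j$ within $1/k$ of $\vartheta/\|\vartheta\|$. Every row action then earns at most

$$\|\vartheta\|/k+\max_{x\in\mathbb R}\big(\|\vartheta\|x-\kappa x^2\big)=\|\vartheta\|/k+\|\vartheta\|^2/(4\kappa).$$

So the duality gap is at least

$$X_t=\mathbf 1\{G_{t-1}\preceq nI\}\,\|\Pi_t\vartheta\|-\frac{3\kappa}k-\frac{2\|\vartheta\|}k-\frac{\|\vartheta\|^2}{4\kappa}.$$

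The three subtracted terms have total expectation at most $(0.03+27/k)\tau\le0.06\tau$.

If $\mathbb P_0(G_T\preceq nI)\ge3/4$, Lemma 13(a) gives $\mathbb P_1(G_T\preceq nI)\ge1/2$. Lemma 13(b) then gives $\mathbb E_1X_t\ge0.2\tau-0.06\tau$ for every $t$, contradicting (4). Hence $\mathbb E_0\|G_T\|\ge n/4$.

**From realized to expected designs.** Let $B$ be a fixed symmetric matrix and $W$ a random matrix with $0\preceq W\preceq I$. Then

$$\mathbb E\operatorname{tr}e^{B+W}\le\operatorname{tr}e^{B+(e-1)\mathbb EW}$$

(Tropp, 2012, Corollary 3.3 and Lemma 5.8). Applying this round by round gives $\mathbb E_0\operatorname{tr}\exp(G_T-(e-1)\sum_tA_{t,j})\le k$. By Jensen's inequality,

$$\mathbb E_0\|G_T\|\le2\,\mathbb E_0\sum_t\|A_{t,j}\|+\ln k.$$

Since $n\ge8\ln k$, we obtain $\mathbb E_0\sum_t\|A_{t,j}\|\ge n/16$. By (5), the null regret is at least

$$\sum_{j\in J}\frac{0.9\,\kappa_jn_j}{16}=\sum_{j\in J}\frac{0.9\,k_j^{3/2}T}{32000\,P_j}\ge10^{-5}\sum_{j\in J}\frac{d_j^{3/2}T}{P_j}.$$

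This proves the theorem for (G).

### D.4. Contexts That React to Actions

Let $q(a)=\sum_{j\in J}\tau_j\|a_j\|^2/100$. For each block, let $\Pi_t$ project onto the eigenvectors of its Gram matrix $G_{t-1}$ with eigenvalue at most $n-1$. In round $t$ the adversary offers the zero action and, for each block, a fixed finite $0.1$-net of the unit sphere in the range of $\Pi_t$.

This rule depends only on past actions, and produces finitely many contexts in $T$ rounds. Adding the outer product of an offered vector changes $G_{t-1}$ only on the range of $\Pi_t$. By induction, $G_t\preceq nI$ always holds.

Let $m=kn/4$ and $F=\{\operatorname{tr}G_T\le m\}$. The trace counts the plays of block $j$. Since $P_j\ge d_j\sqrt T/60$, we have $m\le4.5T/\sqrt{d_j}\le0.15T$. While $\operatorname{tr}G_{t-1}\le m$, at most $k/2$ eigenvalues exceed $n-1$, so $\operatorname{rank}\Pi_t\ge k/2$.

On the alternative $(j,\vartheta)$, actions outside block $j$ have nonpositive mean. The regret in round $t$ is therefore at least

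$$X_t=0.9\cdot\mathbf 1\{\operatorname{tr}G_{t-1}\le m,\ a_{t,j}=0\}\,\|\Pi_t\vartheta\|-\tau/100.$$

On $F$, the indicator equals 1 in at least $0.85T$ rounds. If $\mathbb P_0(F)\ge3/4$, then Lemma 13 gives

$$\sum_t\mathbb E_1X_t\ge\big(0.9\cdot0.4\cdot\tfrac12\cdot0.85-0.01\big)\tau T>0.14\,\tau T,$$

contradicting (4).

So under the null, block $j$ is played at least $m/4$ times in expectation, at cost $\tau/100$ each. It contributes regret at least $k^{3/2}T/(32000P_j)$. Summing over $j\in J$ proves the theorem for (C). ∎
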